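# Equal Shares: Local Minima of Balanced k-Means Have the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution is often summarised by $k$ equally weighted points, chosen to minimise a Wasserstein or entropic transport loss. This loss is non-convex, and it has critical points whose error does not tend to zero as $k$ grows. We prove that its local minima never behave in this way on regular distributions. For a density bounded above and below on a $d$-dimensional convex body or compact connected manifold, every cluster at every local minimum of the Wasserstein loss has radius $O(k^{-1/d})$. Each local minimum is therefore within a constant factor of the best $k$-point approximation in all Wasserstein distances $W_p$, $1\le p\le\infty$. With entropic regularisation $\varepsilon$, the root-mean-square radius is $O(k^{-1/d}+\sqrt\varepsilon)$, and Sinkhorn-EM reaches such a solution from almost every initialisation. We also obtain bounds for vanishing densities and disconnected supports.

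## 1 Introduction

Many learning methods replace a distribution by a few representative points, and often each point must represent the same share of the data. Self-labelling methods impose equal cluster sizes to prevent collapse [2]. Particle approximations and image stippling use points that carry equal mass by construction [6]. The natural objective is the transport cost between the distribution and the uniform measure on the points. Minimising it is known as *balanced $k$-means* or *uniform quantisation*.

The usual algorithm alternates two steps. It adjusts the cluster assignments so that all clusters have equal mass, and then moves each point to the mean of its cluster. With hard assignments this is a variant of Lloyd's algorithm, and with soft assignments it is *Sinkhorn-EM* [16]. Both are local methods, and related clustering objectives have very poor local optima [11,20]. The balanced objective has poor critical points even for the uniform distribution on a square. Nevertheless, the solutions found in practice are usually good.

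Mérigot, Santambrogio and Sarrazin [17] gave a partial explanation. For densities on convex domains in $\mathbb R^d$, they proved that one Lloyd step from points at mutual distances at least $s$ has squared error $O(s^{1-d}/k)$. For the best-spread points this is $O(k^{-1/d})$, whereas the optimal squared error has order $k^{-2/d}$. For closely spaced points the bound is vacuous. To our knowledge, three questions have remained open: (1) whether every local minimum has the optimal rate, or even vanishing error, in general dimension; (2) whether a local minimum can contain a few very large clusters; (3) whether the answers survive entropic regularisation or a lower-dimensional support.

We answer these questions with three results. (1) For regular distributions of intrinsic dimension $d$, every cluster at every local minimum has radius $O(k^{-1/d})$, and regularisation adds $O(\sqrt\varepsilon)$ to the root-mean-square radius. (2) For compactly supported finite mixtures of log-concave measures on $\mathbb R^D$, $D\ge3$, every local minimum has squared error $O(k^{-2/D}+\varepsilon)$, with no connectivity assumption or lower bound on the density. (3) Sinkhorn-EM converges to a configuration with these guarantees from almost every starting point. None of the results assumes that the points are separated.

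Section 2 defines the loss and reviews earlier work. Section 3 states the results, Section 4 illustrates the assumptions, and Section 5 concludes. The proofs are in the Supplemental Material.

## 2 Background and Related Work

### 2.1 Balanced Assignments and the Transport Loss

Throughout, $\rho$ is a probability measure whose support $S$ lies in the closed unit ball of $\mathbb R^D$. A *configuration* is a tuple $Y=(y_1,\dots,y_k)$ of centres in $\mathbb R^D$. We write $|Y|^2=\sum_j|y_j|^2$ and $\nu_Y=\frac1k\sum_j\delta_{y_j}$.

**Definition 1 (Balanced Assignment).** A *balanced assignment* is a tuple of measurable functions $\psi_1,\dots,\psi_k\ge0$ with $\sum_j\psi_j=1$ and $\int\psi_j\,d\rho=1/k$ for all $j$. Its $j$-th *cluster* is the probability measure $\pi_j=k\psi_j\rho$. The mean of $\pi_j$ is denoted by $m_j$.

**Definition 2 (Transport Loss).** For $\varepsilon\ge0$, let
$$L_\varepsilon(Y)=\min_{\psi\text{ balanced}}\int\sum_j\psi_j(x)\Big(\tfrac12|x-y_j|^2+\varepsilon\log\big(k\psi_j(x)\big)\Big)\,d\rho(x).$$

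Thus $L_0(Y)=\frac12W_2^2(\rho,\nu_Y)$ and $0\le L_\varepsilon-L_0\le\varepsilon\log k$. For $\varepsilon>0$ the minimiser has the form
$$\psi_j(x)=\exp\frac{b_j-\frac12|x-y_j|^2-f(x)}{\varepsilon},\qquad f(x)=\varepsilon\log\sum_j\exp\frac{b_j-\frac12|x-y_j|^2}{\varepsilon},\tag{1}$$
where the offsets $b_j$ make it balanced. This is the multiplicative adjustment of Kull and Flach [13], applied to Gaussian class probabilities. Heiser et al. [10] characterise that adjustment as a Kullback–Leibler projection, and we use the corresponding loss decomposition in Lemma 11. For $\varepsilon=0$, distinct centres and absolutely continuous $\rho$, the minimiser is a partition into convex cells [3].

We write $M(Y)=(m_1,\dots,m_k)$ for the cluster means of the optimal assignment.

### 2.2 Critical Points and Stability

Wherever the loss is smooth, its critical points are the solutions of $Y=M(Y)$. We need a weak second-order condition which also makes sense without smoothness.

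**Definition 3 (Stable Configuration).** A configuration $Y$ is *stable* for $L_\varepsilon$ if
$$L_\varepsilon(Y+V)\ge L_\varepsilon(Y)-\frac{|V|^2}{2k}$$
for all $V$ in some neighbourhood of $0$.

Every local minimum is stable. So is every critical point with a positive semidefinite Hessian.

Classical quantisation theory gives rates for global minima [9]. The closest published work on local methods is [17], described above. We also recall a planar $W_1$ estimate for stable critical points being announced by Mérigot, in work with Figalli and Santambrogio. We have not verified its exact statement and claim no priority for that case.

For $\varepsilon>0$, Mena et al. [16] analyse a two-component Gaussian model. Mena [15] excludes certain critical points that place too many centres on a few components of a separated Gaussian mixture. Those results concern well-specified mixture models, while ours concern the approximation of a general distribution.

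### 2.3 Log-Concavity and Variance Inequalities

We call a finite measure *log-concave* if it has a log-concave density on some affine subspace.

**Theorem 4 (Prékopa [19]).** If $F(t,z)$ is jointly log-concave, then $t\mapsto\int F(t,z)\,dz$ is log-concave.

Variance inequalities derived from log-concavity are central to the stability theory of optimal transport. The device of tilting the measure by a transport potential is due to Delalande and Mérigot [7]. Entropic versions appear in [4], and local versions on manifolds in [12]. These works perturb the offsets $b_j$. We adapt the device to perturbations that also move the centres.

## 3 Stable Configurations

### 3.1 Regular Distributions

**Definition 5 (Regular Distribution).** A *patch* is a set $g(K)\subseteq S$, where $K\subset\mathbb R^d$ is a convex body and $g$ is a $C^2$ embedding of a neighbourhood of $K$ into $\mathbb R^D$. We require that $\rho$ restricted to $g(K)$ is the image of a density on $K$ lying between two positive constants. The distribution $\rho$ is *$d$-regular* if $S$ is connected and is covered by the interiors, relative to $S$, of finitely many patches.

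This covers all measurable densities bounded above and below on a convex body. It also covers such densities on a compact connected $C^2$ submanifold, with or without boundary.

**Theorem 6.** Let $\rho$ be $d$-regular. There is a constant $C$, depending only on $\rho$, such that the following holds for every $k\ge1$, every $\varepsilon\ge0$ and every stable configuration $Y$ of $L_\varepsilon$.

(a) If $\varepsilon=0$, there is an optimal transport plan from $\rho$ to $\nu_Y$ that moves no mass farther than $Ck^{-1/d}$.

(b) If $\varepsilon>0$, then
$$W_2(\rho,\nu_Y)\le\max_j\Big(\int|x-y_j|^2\,d\pi_j\Big)^{1/2}\le C\big(k^{-1/d}+\sqrt\varepsilon\big).$$

For absolutely continuous $\rho$ the optimal plan is unique, so (a) bounds the radius of every cell.

The idea is to move one centre and rebalance the clusters. This changes the transport potential by a function that is essentially linear on the moved cluster. Stability bounds the energy of this function, and a Poincaré inequality then limits its variation. The two facts are incompatible if the largest cluster is much wider than $k^{-1/d}+\sqrt\varepsilon$.

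The rate in (a) cannot be improved, even with unequal weights.

**Corollary 7.** Let $\rho$ be $d$-regular and let $Y$ be stable for $L_0$. For every probability measure $\nu$ with at most $k$ support points and every $p\in[1,\infty]$,
$$W_p(\rho,\nu_Y)\le C\,W_p(\rho,\nu),$$
where $C$ depends only on $\rho$.

The entropic guarantee also transfers to large samples.

**Corollary 8.** Let $\rho$ be $d$-regular, and fix $k$ and $\varepsilon>0$. Define the empirical loss using the first $n$ points of an i.i.d. sample from $\rho$. Almost surely, for all large $n$, every stable configuration of the empirical loss satisfies $W_2(\rho,\nu_Y)\le C(k^{-1/d}+\sqrt\varepsilon)$, where $C$ depends only on $\rho$.

### 3.2 Irregular Distributions

If the support is disconnected or the density vanishes, some clusters may have to be large. We can still bound how many of them are large, and this controls the total error.

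**Theorem 9.** Let $D\ge2$ and $\rho=\rho_0+\rho_1+\dots+\rho_N$, where the terms are nonnegative measures and $\rho_0$ has mass $\tau<1$. Suppose that $\lambda_i\le\rho_i\le\kappa\lambda_i$ for log-concave measures $\lambda_1,\dots,\lambda_N$. Then every stable configuration of $L_\varepsilon$, $\varepsilon\ge0$, satisfies
$$W_2^2(\rho,\nu_Y)\le C_D\,(\kappa\,r_k+\varepsilon+\tau),\qquad r_k=\begin{cases}(N/k)^{2/D},&D\ge3,\\ (N/k)(1+\log k),&D=2,\end{cases}$$
where $C_D$ depends only on $D$.

A Riemann-integrable density can be approximated from below by a function that is constant on finitely many cubes, with $\tau$ arbitrarily small. Hence, for every such density, all stable configurations converge to $\rho$ in $W_2$ as $k\to\infty$ and $\varepsilon\to0$.

### 3.3 Optimisation

Consider the iteration
$$Y^{t+1}=(1-\alpha)Y^t+\alpha M(Y^t),\qquad 0<\alpha\le1.\tag{2}$$
It is gradient descent on $kL_\varepsilon$ with step $\alpha$. For $\alpha=1$ it is Sinkhorn-EM when $\varepsilon>0$, and the balanced Lloyd algorithm when $\varepsilon=0$.

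**Theorem 10.**

(a) Let $\varepsilon>0$. For Lebesgue-almost every $Y^0$, the iteration converges to a stable configuration.

(b) Let $\varepsilon=0$ and $\alpha<1$, and let $\rho$ have a positive Lipschitz density on a convex body in $\mathbb R^D$. For almost every $Y^0$ the iteration is well defined, and its limit is stable whenever it converges.

In particular, for $d$-regular $\rho$ and $0<\varepsilon\le k^{-2/d}$, Sinkhorn-EM attains the optimal $W_2$ rate from almost every initialisation. Part (b) does not assert convergence. For the undamped Lloyd algorithm, convergence under an analyticity assumption is established in [18].

## 4 Examples

*Criticality is not enough.* Cut a uniform square of side $a$ into $k$ equal parallel strips and place a centre in the middle of each [17]. This is a critical point of $L_0$ with $W_2^2\ge a^2/12$. Theorem 6 shows that it is unstable for large $k$.

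*Theorem 6(a) needs connectivity.* Suppose that $S$ has two components of equal mass at positive distance and that $k$ is odd. Then some cluster must meet both components, however large $k$ is.

*No constant works for all distributions.* Let $\rho$ be uniform on the four points $(\pm a,\pm h)$ with $0<h\ll a$, and let $k=2$. Near the centres $(0,\pm h)$, the optimal assignment always separates the upper pair from the lower pair. These centres form a local minimum with $W_2=a$, while the centres $(\pm a,0)$ have $W_2=h$.

## 5 Conclusion

On regular distributions, every local minimum of balanced $k$-means is optimal up to a constant factor, and the bound on the radius holds for each cluster separately. The rate depends on the intrinsic dimension and persists under small entropic regularisation. We have not optimised the constants or bounded the number of iterations or samples needed.

# Supplemental Material

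## A Conventions

Balls $B(x,r)$ are closed. For regular $\rho$, the letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences. We use three consequences of Definition 5.

**(R1)** There is $r_0>0$ such that each set $S\cap B(x,r_0)$, $x\in S$, lies in one patch. Each $g$ is bi-Lipschitz on its $K$.

**(R2)** We have $\rho(B(x,r))\le Cr^d$ for all $x\in\mathbb R^D$ and $r>0$. We have $\rho(B(x,r))\ge cr^d$ for $x\in S$ and $r\le4$.

**(R3)** Any $x,x'\in S$ are joined by a path in $S$ of length at most $C|x-x'|$.

Property (R1) follows from compactness. Property (R2) follows from (R1) and the same bounds for Lebesgue measure on a convex body. For (R3), use the image of a segment if $|x-x'|\le r_0$, and a chain of overlapping patches otherwise.

## B Theorems and Lemmas with Proofs

### B.1 Second Variation

**Lemma 11.** For $\varepsilon>0$, the optimal assignment is given by (1), and $L_\varepsilon$ is real-analytic. Moreover, $k\nabla L_\varepsilon(Y)=Y-M(Y)$ and $k\nabla^2L_\varepsilon=I-H$, where
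$$\langle V,HV\rangle=\min_{\zeta\in\mathbb R^k}\frac k\varepsilon\int\operatorname{Var}_{J\sim\psi(x)}\big(\langle v_J,x\rangle+\zeta_J\big)\,d\rho(x).\tag{3}$$
The minimiser with $\sum_j\zeta_j=0$ is a linear function of $V$.

*Proof.* Put
$$\Psi(Y,\beta)=\int\varepsilon\log\sum_je^{(\langle y_j,x\rangle+\beta_j)/\varepsilon}\,d\rho-\frac1k\sum_j\beta_j.$$
This function is jointly convex, and it is analytic because $S$ is compact. On the subspace $\sum_j\beta_j=0$ it is coercive in $\beta$ and has a positive definite $\beta$-Hessian. Its minimiser $\beta(Y)$ is therefore unique and analytic.

Set $b_j=\beta_j+\frac12|y_j|^2$. The first-order condition in $\beta$ says that (1) is balanced. Substituting $\frac12|x-y_j|^2=b_j-f-\varepsilon\log\psi_j$ shows that any balanced assignment $\chi$ has cost
$$\frac1k\sum_jb_j-\int f\,d\rho+\varepsilon\log k+\varepsilon\int\mathrm{KL}\big(\chi(x)\,\|\,\psi(x)\big)\,d\rho.$$
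So $\psi$ is optimal, and
$$L_\varepsilon(Y)=\frac{|Y|^2}{2k}-\min_\beta\Psi(Y,\beta)+\text{const}.\tag{4}$$
The envelope theorem gives the gradient. The Hessian of $\min_\beta\Psi$ is the Schur complement of the $\beta$-block in $\nabla^2\Psi$, which gives (3). The minimiser in (3) solves a nonsingular linear system whose right side is linear in $V$. ∎

We call a pair $(Y,\varepsilon)$ *admissible* if $\varepsilon>0$, $\max_j|y_j|\le2$ and $H\preceq3I$. The next lemma reduces both main theorems to admissible pairs.

**Lemma 12.** Let $Y$ be stable for $L_\varepsilon$.

(a) If $\varepsilon>0$, then $Y=M(Y)$, $H\preceq2I$, and $(Y,\varepsilon)$ is admissible.

(b) If $\varepsilon=0$, there are admissible pairs $(Y^n,\varepsilon_n)$ with $\varepsilon_n\to0$, $Y^n\to Y$ and $M(Y^n)\to Y$. Here $M(Y^n)$ is computed with parameter $\varepsilon_n$.

*Proof.* Part (a) follows from Lemma 11, since cluster means lie in the unit ball.

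For (b), take a closed ball around $Y$ on which the stability inequality holds, and any positive sequence $\varepsilon_n\to0$. Let $Y^n$ minimise $L_{\varepsilon_n}(\cdot)+|\cdot-Y|^2/k$ on this ball. Then
$$L_0(Y)+\frac{|Y^n-Y|^2}{2k}\le L_{\varepsilon_n}(Y^n)+\frac{|Y^n-Y|^2}{k}\le L_0(Y)+\varepsilon_n\log k.$$
Thus $Y^n\to Y$, and $Y^n$ is eventually an interior minimiser. The optimality conditions give $M(Y^n)=Y^n+2(Y^n-Y)$ and $H\preceq3I$. Hence $M(Y^n)\to Y$, so $|y_j|\le1$ and eventually $|y^n_j|\le2$. ∎

In Lemmas 13–16, $(Y,\varepsilon)$ is admissible. Given a direction $V$, take the minimiser $\zeta$ in (3) and define
$$a_j(x)=\langle v_j,x\rangle+\zeta_j,\qquad w=\sum_j\psi_ja_j,\qquad q=\frac1\varepsilon\sum_j\psi_j(a_j-w)^2+\sum_j\psi_j|v_j|^2.$$
The function $w$ depends linearly on $V$. By (3) and balance,
$$\sum_j\int(a_j-w)^2\,d\pi_j\le3\varepsilon|V|^2,\qquad\int q\,d\rho\le\frac{4|V|^2}{k}.\tag{5}$$

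**Lemma 13.** Let $K\subset\mathbb R^d$ be a bounded convex Borel set. Let $g$ be $C^2$ near its closure and map $K$ into the unit ball. For $z_0\in\mathbb R^d$ and $A\ge\sup_K(\|g'\|^2+2\|g''\|)$, the function
$$u(z)=f(g(z))+A|z-z_0|^2$$
is convex on $K$. Suppose that $0\le u-\ell\le\eta$ on $K$ for an affine function $\ell$ and some $\eta>0$. If $\lambda\le\mu\le\kappa\lambda$ on $K$ with $\lambda$ log-concave, then
$$\min_{s\in\mathbb R}\int_K(w\circ g-s)^2\,d\mu\le3\kappa\eta\int_Kq\circ g\,d\mu.$$

*Proof.* Define
$$h_j(t,z)=b_j-\tfrac12|g(z)-y_j|^2+t\,a_j(g(z))+\tfrac12t^2|v_j|^2+A|z-z_0|^2.$$
Its second derivative in the direction $(s,\xi)$ is
$$|sv_j+g'\xi|^2-2|g'\xi|^2+\big\langle y_j+tv_j-g,\ g''[\xi,\xi]\big\rangle+2A|\xi|^2.$$
For small $|t|$ we have $|y_j+tv_j-g|\le4$, so this is nonnegative. Therefore $U=\varepsilon\log\sum_je^{h_j/\varepsilon}$ is jointly convex for $z\in K$ and $t$ in an interval around $0$. At $t=0$,
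$$U=u,\qquad\partial_tU=w\circ g,\qquad\partial_t^2U=q\circ g.$$

We may assume $\lambda(K)>0$. By Theorem 4, the function $t\mapsto\log\int_Ke^{-(U-\ell)/\eta}\,d\lambda$ is concave on that interval. Let $\tilde\lambda=e^{-(u-\ell)/\eta}\lambda$ on $K$, and let $s$ be the $\tilde\lambda$-average of $w\circ g$. Differentiating twice at $t=0$ gives
$$\int_K(w\circ g-s)^2\,d\tilde\lambda\le\eta\int_Kq\circ g\,d\tilde\lambda.$$
The claim follows because $\mu/(3\kappa)\le\tilde\lambda\le\mu$. ∎

### B.2 Regular Distributions

In Lemmas 14–16, $\rho$ is $d$-regular and $\varepsilon\le1$. Put
$$\delta^2=\max_j\int|x-y_j|^2\,d\pi_j,\qquad\sigma=\delta+\sqrt\varepsilon\le4.$$
We first show that the whole assignment is localised at scale $\sigma$.

**Lemma 14.** For every $x\in S$ we have $|\nabla f(x)|\le C\sigma$. Moreover, $\psi_j(x)\le\exp(-|x-y_j|^2/(4\varepsilon))$ whenever $|x-y_j|\ge C\sigma$.

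*Proof.* *Step 1: counting centres.* Each centre is within $\delta$ of $S$. By Markov's inequality, $\pi_j(B(y_j,2\delta))\ge3/4$. Hence, for all $x$ and all $t\ge\delta$,
$$\#\{j:|y_j-x|\le t\}\le\tfrac43k\,\rho(B(x,3t))\le Ckt^d.\tag{6}$$

*Step 2: comparing offsets.* Since the clusters have equal mass, $d\pi_l/d\pi_j=\psi_l/\psi_j$. Thus
$$0\le\varepsilon\,\mathrm{KL}(\pi_l\|\pi_j)=b_l-b_j+\tfrac12|y_l-y_j|^2+\langle m_l-y_l,\ y_l-y_j\rangle.$$
Using $|m_l-y_l|\le\delta$ and exchanging $j$ and $l$, we get
$$|b_j-b_l|\le\tfrac12|y_j-y_l|^2+\delta|y_j-y_l|.\tag{7}$$

Let $R=\max\{\sigma,\ \max_{x\in S}\min_j|x-y_j|\}$, so that $R\le4$. Join the points of $S$ nearest to $y_j$ and $y_l$ by a path from (R3). Mark points along it at spacing at most $R$, and replace each by a centre within distance $R$. This gives a chain from $y_j$ to $y_l$ with at most $C(|y_j-y_l|/R+1)$ steps, each of length at most $3R$. Summing (7) along the chain yields
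$$|b_j-b_l|\le CR\,(|y_j-y_l|+R).$$

If $|x-y_l|\le TR$, it follows that
$$\varepsilon\log\frac{\psi_j(x)}{\psi_l(x)}\le CR\big(|x-y_j|+(T+1)R\big)+\tfrac12T^2R^2-\tfrac12|x-y_j|^2.$$
So for each $T$ there is $T'$, depending only on $T$ and $\rho$, such that
$$|x-y_l|\le TR,\quad|x-y_j|\ge T'R\quad\Longrightarrow\quad\psi_j(x)\le\psi_l(x)\,e^{-|x-y_j|^2/(4\varepsilon)}.\tag{8}$$

*Step 3: excluding holes.* Fix $x_0\in S$, put $B=B(x_0,R/2)$, and let $y_l$ be a nearest centre to $x_0$. Apply (8) on $B$ with $T=2$, and use $\varepsilon\le R^2$ and $\int\psi_l\,d\rho=1/k$. For every integer $i$ above a constant, a centre with $|y_j-x_0|\ge iR$ satisfies
$$\int_B\psi_j\,d\rho\le k^{-1}e^{-i^2/16}.$$
By (6), for a large integer $T_1$, the centres at distance at least $T_1R$ from $x_0$ receive from $B$ a total mass of at most
$$CR^d\sum_{i\ge T_1}(i+1)^de^{-i^2/16}.$$
By (R2), we can fix the constant $T_1$ so that this is at most $\rho(B)/2$. The set $\mathcal N(x_0)=\{j:|y_j-x_0|<T_1R\}$ then satisfies
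$$\sum_{j\in\mathcal N(x_0)}\int_B\psi_j\,d\rho\ge cR^d,\qquad ckR^d\le|\mathcal N(x_0)|\le CkR^d.\tag{9}$$

If $R>\sigma$, choose $x_0$ at distance at least $R$ from every centre. Markov's inequality gives $\int_B\psi_j\,d\rho\le4\delta^2/(kR^2)$ for all $j$, and (9) forces $R\le C\delta$. In either case, $R\le C\sigma$.

*Step 4: pointwise bounds.* Given $x\in S$, choose $l\in\mathcal N(x)$ with the smallest $\psi_l(x)$. By (9), $\psi_l(x)\le\min\{1,C/(kR^d)\}$. Applying (8) with $T=T_1$ gives
$$\psi_j(x)\le\min\Big\{1,\frac{C}{kR^d}\Big\}\,e^{-|x-y_j|^2/(4\varepsilon)}\qquad\text{when }|x-y_j|\ge CR.$$
This proves the second claim. For the first, note that $\nabla f(x)=\sum_j\psi_j(x)(y_j-x)$. Summing over shells with (6) gives
$$|\nabla f(x)|\le CR+CR\sum_{i\ge1}(i+1)^{d+1}e^{-i^2/4}\le C\sigma.\qquad∎$$

**Lemma 15.** For every $V$, every $x\in S$ and every $r>0$,
$$\min_s\int_{B(x,r)}(w-s)^2\,d\rho\le Cr(r+\sigma)\int_{B(x,Cr)}q\,d\rho.$$

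*Proof.* Suppose first that $r\le r_0$. Take a patch $g(K)$ containing $S\cap B(x,r)$, and write $x=g(z_0)$. By (R1), a convex set $K'=K\cap B(z_0,C'r)$ with constant $C'$ satisfies
$$S\cap B(x,r)\subseteq g(K')\subseteq B(x,Cr).$$
By Lemma 14, $f\circ g$ is $C\sigma$-Lipschitz on $K$. The function $u$ of Lemma 13 therefore oscillates by at most $Cr(r+\sigma)$ on $K'$. Apply that lemma on $K'$, with constant $\ell$, with $\mu$ the pullback of $\rho$, and with $\lambda$ a multiple of Lebesgue measure.

Now let $r>r_0$. Applying Lemma 13 to each whole patch $P$ gives a number $s_P$ with $\int_P(w-s_P)^2\,d\rho\le C\int q\,d\rho$. If the interiors of two patches meet, their intersection has positive mass, so $(s_P-s_{P'})^2\le C\int q\,d\rho$. Since $S$ is connected and there are finitely many patches,
$$\operatorname{Var}_\rho(w)\le C\int q\,d\rho.$$
This proves the claim, because $r(r+\sigma)\ge r_0^2$ and $B(x,Cr)\supseteq S$ for $C\ge2/r_0$. ∎

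**Lemma 16.** With $\gamma=\max_j|y_j-m_j|$, we have $\sigma\le C(k^{-1/d}+\sqrt\varepsilon+\gamma)$.

*Proof.* Fix $j$ and a unit vector $e$. Take $v_j=e$ and $v_l=0$ for $l\ne j$. By (5),
$$\int(a_j-w)^2\,d\pi_j\le3\varepsilon,\qquad\int q\,d\rho\le4/k.\tag{10}$$

Let $0<r\le\sigma$. Cover $S$ by the balls $B_i=B(x_i,r)$ centred at a maximal $r$-separated subset of $S$. The enlarged balls $B(x_i,Cr)$ have bounded overlap. Define $\tilde w(x)$ as the $\rho$-average of $w$ over the first $B_i$ containing $x$. We apply Lemma 15 at two scales.

At scale $r$, summing over the balls gives $\int(w-\tilde w)^2\,d\rho\le Cr\sigma/k$. Since $\pi_j\le k\rho$,
$$\int(w-\tilde w)^2\,d\pi_j\le Cr\sigma.\tag{11}$$

Next, for $x,x'\in S$, the ball $B^*=B(x,|x-x'|+2r)$ contains the balls used to define $\tilde w(x)$ and $\tilde w(x')$. Each of those has mass at least $cr^d$. Jensen's inequality and Lemma 15 give
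$$\big(\tilde w(x)-\tilde w(x')\big)^2\le\frac C{r^d}\min_s\int_{B^*}(w-s)^2\,d\rho\le\frac{C(|x-x'|^2+\sigma^2)}{kr^d}.$$
Under $\pi_j\otimes\pi_j$, the mean of $|x-x'|^2$ is at most $2\delta^2$. Hence
$$\operatorname{Var}_{\pi_j}(\tilde w)\le\frac{C\sigma^2}{kr^d}.\tag{12}$$

Since $a_j$ differs from $\langle e,x\rangle$ by a constant, (10)–(12) imply
$$\operatorname{Var}_{\pi_j}\langle e,x\rangle\le C\Big(\varepsilon+r\sigma+\frac{\sigma^2}{kr^d}\Big).$$
Sum over an orthonormal basis of $\mathbb R^D$, add $|y_j-m_j|^2$, and maximise over $j$. As $\sigma^2\le2\delta^2+2\varepsilon$, there is a constant $C_1\ge1$, independent of $r$, such that
$$\sigma^2\le C_1\Big(\varepsilon+\gamma^2+r\sigma+\frac{\sigma^2}{kr^d}\Big).$$
Choose $r=\sigma/(4C_1)$. If $kr^d\ge4C_1$, then $\sigma^2\le2C_1(\varepsilon+\gamma^2)$. Otherwise $\sigma=4C_1r\le Ck^{-1/d}$. ∎

**Proof of Theorem 6.** The first inequality in (b) holds because $\psi$ defines a coupling of $\rho$ and $\nu_Y$. For $0<\varepsilon\le1$, the second follows from Lemmas 12(a) and 16 with $\gamma=0$. For $\varepsilon>1$ it follows from $|x-y_j|\le2$.

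For (a), take the pairs $(Y^n,\varepsilon_n)$ from Lemma 12(b). By Lemma 16, their scales satisfy $\sigma_n\le Ck^{-1/d}$ for all large $n$. By Lemma 14, there is $t=Ck^{-1/d}$ such that the associated couplings of $\rho$ and $\nu_{Y^n}$ give mass at most $ke^{-t^2/(4\varepsilon_n)}$ to the open set $\{|x-y|>t\}$.

A weak subsequential limit of these couplings joins $\rho$ to $\nu_Y$ and gives that set mass zero. Its cost for $\frac12|x-y|^2$ is at most $\lim_nL_{\varepsilon_n}(Y^n)=L_0(Y)$, so it is optimal. ∎

**Proof of Corollary 7.** By (R2), for small $c$ the balls of radius $ck^{-1/d}$ around the support points of $\nu$ have total $\rho$-mass at most $1/2$. Thus $W_p(\rho,\nu)\ge W_1(\rho,\nu)\ge\frac c2k^{-1/d}$. Theorem 6(a) gives $W_p(\rho,\nu_Y)\le Ck^{-1/d}$. ∎

**Proof of Corollary 8.** Use the subscript $n$ for empirical quantities. By Lemma 12(a), an empirically stable $Y$ has its centres in the unit ball, with $Y=M_n(Y)$ and $H_n\preceq2I$. This settles the case $\varepsilon>1$.

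Almost surely, $\Psi_n\to\Psi$ in $C^2$ on compact sets, by the uniform law of large numbers. For centres in the unit ball, the normalised minimisers $\beta$ lie in a fixed compact set, on which the $\beta$-Hessian of $\Psi$ is uniformly positive definite. Hence $M_n\to M$ and $H_n\to H$ uniformly over these configurations. For large $n$, every empirically stable $Y$ is therefore admissible for $\rho$, with $\gamma\le\sqrt\varepsilon$. Apply Lemma 16. ∎

### B.3 Irregular Distributions

**Proof of Theorem 9.** By Lemma 12, it suffices to prove the stated bound for $W_2^2(\rho,\nu_{M(Y)})$ when $(Y,\varepsilon)$ is admissible. Put $\rho'=\rho_1+\dots+\rho_N$ and
$$s_j=\max_{|e|=1}\min_{s\in\mathbb R}\ k\int\psi_j(x)\,(\langle e,x\rangle-s)^2\,d\rho'(x)\le1.$$
Let $e_j$ attain the maximum, and order the clusters so that $s_1\ge\dots\ge s_k$. We will bound each $s_n$.

*Step 1: a partition.* We use Dudley's method of approximating a convex function by tangents [8]. Lemma 13 with $g=\mathrm{id}$ and $A=1$ shows that $u=f+|x|^2$ is convex on the unit ball. There, the map $G(x)=x+\nabla u(x)=2x+\sum_j\psi_j(x)y_j$ has norm at most $4$.

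For $0<\eta\le1$, choose $P\le C_0\eta^{-D/2}$ points $x_p$ of the ball whose images form a $\sqrt\eta$-net of the image of $G$. Here $C_0$ depends only on $D$. Let $\ell_p$ be the tangent to $u$ at $x_p$. Every $x$ in the ball has an index $p$ with
$$u(x)-\ell_p(x)\le\langle\nabla u(x)-\nabla u(x_p),\ x-x_p\rangle\le\tfrac14|G(x)-G(x_p)|^2\le\eta.$$
Assign each $x$ to the smallest index maximising $\ell_p(x)$. This partitions the ball into convex Borel sets $K_p$, with $0\le u-\ell_p\le\eta$ on $K_p$.

*Step 2: a perturbation.* Suppose that $NP<n\le k$. Since $w$ is linear in $V$, there is a nonzero direction
$$V=(t_1e_1,\dots,t_ne_n,0,\dots,0)$$
with $\int_{K_p}w\,d\rho_i=0$ for all $p\le P$ and $1\le i\le N$. Apply Lemma 13 to each pair $(K_p,\rho_i)$ and sum. With (5), this gives
$$k\int w^2\,d\rho'\le12\kappa\eta|V|^2.$$
By the definition of $s_j$, the identity $\sum_j\psi_ja_j^2=w^2+\sum_j\psi_j(a_j-w)^2$, and (5),
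$$s_n|V|^2\le k\int\sum_j\psi_ja_j^2\,d\rho'\le(12\kappa\eta+3\varepsilon)|V|^2.$$

Given $n$, take $\eta=(2C_0N/n)^{2/D}$. If $\eta\le1$, then $NP\le n/2$ and the last bound applies. Otherwise $s_n\le1<\eta$. In both cases,
$$s_n\le C_D\,\kappa\,(N/n)^{2/D}+3\varepsilon.\tag{13}$$

*Step 3: summation.* Let $m_j'$ be the barycentre of $\psi_j\rho'$, which lies in the unit ball. Since $m_j$ minimises the mean squared distance under $\pi_j$,
$$W_2^2(\rho,\nu_{M(Y)})\le\sum_j\int\psi_j|x-m_j'|^2\,d\rho\le\frac Dk\sum_{n=1}^ks_n+4\tau.$$
Insert (13). The sum $\sum_{n\le k}n^{-2/D}$ is at most $3k^{1-2/D}$ for $D\ge3$, and at most $1+\log k$ for $D=2$. ∎

### B.4 Optimisation

We use two published results.

**(F1)** [1] Let $F$ be real-analytic and let $(z_t)$ be bounded. Suppose that $F(z_t)-F(z_{t+1})\ge c|\nabla F(z_t)|\,|z_{t+1}-z_t|$ for a fixed $c>0$, and that $F(z_{t+1})=F(z_t)$ implies $z_{t+1}=z_t$. Then $(z_t)$ converges.

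**(F2)** [14] Let $T$ be a $C^1$ self-map of an open subset of a Euclidean space, with everywhere invertible Jacobian. The initial points whose orbits converge to a fixed point at which the Jacobian has spectral radius greater than $1$ form a null set.

**Proof of Theorem 10.** Let $T$ be the map in (2).

(a) The Hessian of $F=kL_\varepsilon$ is at most $I$, and $Y^{t+1}-Y^t=-\alpha\nabla F(Y^t)$. Hence
$$F(Y^t)-F(Y^{t+1})\ge\tfrac12|\nabla F(Y^t)|\,|Y^{t+1}-Y^t|.$$
The iterates are bounded because $M$ is bounded. By (F1) they converge, and the limit is a fixed point. If it is not stable, then $H$ has an eigenvalue greater than $1$ there, and so does the Jacobian $(1-\alpha)I+\alpha H$ of $T$. For $\alpha<1$ this Jacobian is everywhere invertible, so (F2) applies.

For $\alpha=1$, let $\bar x$ be the mean of $\rho$, and let $\bar x+E$ be the affine hull of $S$. The map $M$ takes values in the affine space
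$$\mathcal A=\Big\{Y:\ y_j\in\bar x+E\text{ for all }j,\ \ \tfrac1k\textstyle\sum_jy_j=\bar x\Big\}.$$
Since all $\psi_j$ are positive, (3) shows that the kernel of $H$ is
$$Z=\{V:v_j-v_l\perp E\text{ for all }j,l\}.$$
This space does not depend on $Y$, and it is the orthogonal complement of the direction space of $\mathcal A$. Thus $M$ is constant along $Z$, and its restriction to $\mathcal A$ has invertible Jacobian. Apply (F2) on $\mathcal A$ and then Fubini's theorem. If $\mathcal A$ is a single point, then $H=0$ and that point is stable.

(b) Let $\mathcal D$ be the open set of configurations with distinct centres, which has full measure. Formula (4) holds for $\varepsilon=0$ with the maximum in place of the log-sum-exp in $\Psi$. For $Y\in\mathcal D$, cluster $j$ is the cell on which $\langle y_j,x\rangle+\beta_j$ is maximal [3].

We recall why $L_0$ is $C^2$ on $\mathcal D$ (see also [5]). The first derivatives of $\Psi$ are given by the integrals of $1$ and $x$ over the cells. Each bounding hyperplane separates two cells of positive mass, so it passes through the interior of $S$. Two hyperplanes bounding the same cell cannot coincide, since one of the three cells involved would then be null. The derivatives of the cell integrals are therefore facet integrals that vary continuously with $(Y,\beta)$. The $\beta$-Hessian is the Laplacian of the connected, positively weighted adjacency graph of the cells, so the implicit function theorem applies.

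By (4), $M$ is the gradient of a convex function. The Jacobian of $T$ is thus at least $(1-\alpha)I$ and is invertible. Cells $j$ and $l$ lie on opposite sides of a hyperplane normal to $y_j-y_l$, with $\langle m_j-m_l,y_j-y_l\rangle\ge0$. Hence $T$ maps $\mathcal D$ into itself.

A slab of width $s$ has mass at most $Cs$, so the same hyperplane shows that $|m_j-m_l|\ge c/k$. If $Y^t\to Y$, then $M(Y^t)\to Y$ by (2). It follows that $Y$ lies in $\mathcal D$ and is a fixed point. As in (a), if $Y$ is not stable then the Jacobian of $T$ at $Y$ has an eigenvalue greater than $1$. Applying (F2) on $\mathcal D$ completes the proof. ∎
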